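\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Darb}{\mathcal{D}_{\mathrm{arb}}}
\newcommand{\Dpos}{\mathcal{D}_{\mathrm{PRDS}}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Pow}}

\begin{document}

\title{Fixed Sequence Testing Is Minimax Optimal for Controlling the False Discovery Rate of Ordered Hypotheses under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
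When hypotheses come in a prespecified order, one usually knows neither how their $p$-values depend on each other nor how far down the list the signals extend. We determine what control of the false discovery rate (FDR) at level $\alpha$ can achieve in this situation. We first consider fixed sequence methods that keep rejecting until the empirical distribution of the $p$-values seen so far leaves a convex class $\cF$. Under arbitrary dependence their FDR is at most an explicit number $\Pi(\cF)$, whatever the number $m$ of hypotheses. This yields versions of ForwardStop and SeqStep that need no logarithmic correction in $m$, and for these the bound is sharp. Our main theorem shows that, asymptotically, no procedure of any kind does better. Suppose that the first $s$ $p$-values have distributions in $\cF$, with no atom at zero, and that the order of magnitude of $s$ is unknown. Then the largest probability with which an FDR controlling procedure can guarantee $\delta s$ rejections tends to $\min\{1,\alpha/\Pi(\cF)\}$. The limit is the same for every $\delta\in(0,1]$, and it is the same whether control is required under arbitrary dependence or only under positive regression dependence (PRDS). No such barrier exists under negative dependence. For normal means, a bounded signal gives full power if the proportion of true nulls at the top of the list is below $\alpha$. If it is above $\alpha$, the sharp threshold is of order $\sqrt{\log\log m}$.
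\end{abstract}

\noindent AMS 2000 subject classifications: Primary 62J15; secondary 62C20

\noindent KEY WORDS: Accumulation test, arbitrary dependence, false discovery rate, fixed sequence, minimax power, ordered hypotheses, PRDS property.

\section{Introduction}

Hypotheses are often ranked before they are tested. The ranking may come from an earlier study, from the time at which the data arrive, or from a learning algorithm run on a separate sample. A good ranking concentrates the false null hypotheses in an initial segment of the list, and a multiple testing procedure should take advantage of this. Two things stand in the way. The length of the segment is unknown, often even in order of magnitude, and so is the dependence among the $p$-values.

For independent $p$-values the first difficulty has been overcome. ForwardStop (G'Sell et al., 2016), SeqStep and Selective SeqStep (Barber and Cand\`es, 2015), accumulation tests (Li and Barber, 2017) and Adaptive SeqStep (Lei and Fithian, 2016) all choose the length from the data. They control the false discovery rate (FDR) of Benjamini and Hochberg (1995), or a slight modification of it, with thresholds that do not shrink as the number $m$ of hypotheses grows.

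Much less is known under dependence. Li and Cand\`es (2021) bounded the FDR of Selective SeqStep+ for nearly independent and for exchangeable null $p$-values, but their bound under arbitrary dependence carries a factor $\log m$. Zhang (2026) showed that the related mirror and knockoff+ thresholds can fail under the PRDS condition of Benjamini and Yekutieli (2001). The fallback-type procedures of Grandhi et al. (2026) start from weights that sum to one, and use a harmonic correction under arbitrary dependence.

An exception to this pattern was found by Lynch, Guo, Sarkar and Finner (2017). Their conventional fixed sequence method tests the $i$th hypothesis at level $\min\{1,m\alpha/(m-i+1)\}$, stops at the first acceptance, and controls the FDR under arbitrary dependence. They proved that none of its critical constants can be raised, even under PRDS. The method is stopped by a single large $p$-value, however, and their extension to $k$ acceptances divides the level by about $k$. Their optimality result concerns the constants of one particular method, so it leaves two broader questions open. How well can \emph{any} procedure exploit an ordering under dependence? And is PRDS really no easier than arbitrary dependence for ordered hypotheses, when it makes such a difference for unordered ones?

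The objective of this paper is to answer both questions. To each convex class $\cF$ of distributions on $[0,1]$ we attach the number
\[
\Pi(\cF)=\int_0^1\ \sup_{F\in\cF}\ \inf_{0\le p<q}\frac{1-F(p)}{1-p/q}\,dq .
\]
We first show that rejecting in order until the empirical distribution of the $p$-values leaves $\cF$ has FDR at most $\Pi(\cF)$, for every $m$ and under arbitrary dependence. In particular, one may test at a constant level and still allow a number of acceptances that grows linearly along the list.

We then prove a converse that covers all procedures. They may look at all the $p$-values, reject any subset of the hypotheses, and randomize, and they need to be valid only under PRDS. Suppose that the $p$-values in an initial segment of unknown length have distributions in $\cF$, with no atom at zero. If $\Pi(\cF)<\alpha$, a fixed sequence method rejects the whole segment with probability tending to one. If $\Pi(\cF)>\alpha$, no procedure can guarantee to reject even a small fixed fraction of it with asymptotic probability above $\alpha/\Pi(\cF)$, and this value is attained. The insensitivity to PRDS that Lynch et al. observed is therefore a property of the problem itself.

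The proof of FDR control builds on known ideas. Lynch et al. (2017), like Maurer et al. (1995), examine the position of the first true null hypothesis. We examine the first position at which the proportion of true nulls exceeds a given value, a device similar to one of Lehmann and Romano (2005). The check made there is a partial conjunction test in the sense of Benjamini and Heller (2008), justified by the reasoning behind the inequalities of R\"uger (1978) and R\"uschendorf (1982). The main new work is the construction of PRDS distributions against which no procedure can beat the resulting bound.

Section 2 fixes the notation. Section 3 develops the procedures and Section 4 proves their optimality. Section 5 treats normal means, and Section 6 concludes. The longer proofs are in the Appendix.

\section{Preliminaries}

Let $H_1,\ldots,H_m$ be null hypotheses in a fixed order, with $p$-values $\vec P=(P_1,\ldots,P_m)$, and let $I_0$ be the set of indices of the true ones. Throughout we assume that
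\begin{equation}\label{valid}
\Pr(P_i\le p)\le p\qquad\text{for all } i\in I_0 \text{ and } p\in[0,1].
\end{equation}
Nothing is assumed about the marginal distributions of the false null $p$-values. A \emph{procedure} is any measurable, possibly randomized, map from $\vec P$ to a set of rejected hypotheses. If it makes $R$ rejections, $V$ of them of true nulls, then $\FDP=V/\max(R,1)$ and $\FDR=E(\FDP)$.

Arbitrary dependence means that (\ref{valid}) is the only assumption. Positive dependence is understood in the sense of Benjamini and Yekutieli (2001).

\begin{definition}\emph{(PRDS)}
The vector $\vec P$ is PRDS on $I_0$ if, for each $i\in I_0$ and each increasing set $D$, some version of $\Pr(\vec P\in D\mid P_i=p)$ is non-decreasing in $p$.
\end{definition}

Fix $\alpha\in(0,1)$. Let $\Darb$ be the class of procedures with $\FDR\le\alpha$ for every $I_0$ and every joint distribution satisfying (\ref{valid}). Let $\Dpos\supseteq\Darb$ be the class for which this is required only when $\vec P$ is also PRDS on $I_0$. We call the $p$-values \emph{negatively dependent} if
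\begin{equation}\label{neg}
\Pr(P_i\le p\text{ for all } i\in A)\le p^{|A|}\qquad\text{for all } A\subseteq I_0 \text{ and } p\in[0,1].
\end{equation}
This holds under independence, and it follows by induction from the negative association condition of Lynch et al. (2017).

We identify a distribution on $[0,1]$ with its distribution function, and write $\widehat F_k(p)=k^{-1}\sum_{i\le k}\ind{P_i\le p}$.

\begin{definition}
For a distribution $F$, a non-empty class $\cF$ of distributions and $q\in(0,1]$, let
\[
\phi_F(q)=\inf_{0\le p<q}\frac{1-F(p)}{1-p/q},\qquad
\phi_{\cF}(q)=\sup_{F\in\cF}\phi_F(q),\qquad
\Pi(\cF)=\int_0^1\phi_{\cF}(q)\,dq .
\]
We write $\Pi(F)$ for $\Pi(\{F\})$.
\end{definition}

The function $\phi_{\cF}$ is non-increasing and takes values in $[0,1]$. The number $\phi_F(q)$ is the largest proportion of true nulls that can be present in a collection of $p$-values which looks like a sample from $F$ on an event of probability $q$. For $q=1$ and concave $F$ it is the usual identifiable upper bound on the proportion of true nulls (Genovese and Wasserman, 2004). Since $1-F(q)\le\phi_F(q)\le 2\{1-F(q/2)\}$, we have
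\begin{equation}\label{mean}
E_F(P)\ \le\ \Pi(F)\ \le\ 4\int_0^{1/2}\{1-F(p)\}\,dp\ \le\ 4E_F(P).
\end{equation}

For $\eps\in(0,1)$, let $T_\eps$ be the set of multiples of $\eps^2$ in $[0,1]$. Let $\cF^\eps$ consist of the distributions $F'$ for which some $F\in\cF$ satisfies $F'\ge F-\eps^2$ on $T_\eps$. This enlarged class is convex if $\cF$ is. The following lemma is proved in the Appendix.

\begin{lemma}\label{stab}
For $0<q\le1-\eps$ we have $\phi_{\cF^\eps}(q+\eps)\le\phi_{\cF}(q)+2\eps$. Consequently $\Pi(\cF^\eps)\le\Pi(\cF)+3\eps$.
\end{lemma}

\section{Cumulative Fixed Sequence Procedures}

The methods of this section stop at the first failed check, as a conventional fixed sequence method does. The difference is that the check at position $k$ uses all of $P_1,\ldots,P_k$.

\subsection{Procedure under arbitrary dependence}

Let $\cC$ be a non-empty convex class of distributions for which the events $\{\widehat F_k\in\cC\}$ are measurable, and let $k_0\in\{1,\ldots,m\}$.

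\begin{definition}\emph{(Cumulative fixed sequence method)}
\begin{enumerate}
\item If $\widehat F_{k_0}\in\cC$, reject $H_1,\ldots,H_{k_0}$ and go on. Otherwise stop with no rejection.
\item For $k=k_0+1,\ldots,m$ in turn, reject $H_k$ if $\widehat F_k\in\cC$, and stop the first time that $\widehat F_k\notin\cC$.
\end{enumerate}
\end{definition}

The starting point $k_0$ keeps a few unlucky $p$-values at the top of the list from ending the procedure. It plays no role in the error bound.

\begin{theorem}\label{control}
Under arbitrary dependence, and for all $m$ and $k_0$, the cumulative fixed sequence method satisfies
\begin{equation}\label{tail}
\Pr(\FDP>y)\le\int_0^1\ind{\phi_{\cC}(q)>y}\,dq\qquad\text{for all } y\in[0,1).
\end{equation}
In particular, $\FDR\le\Pi(\cC)$.
\end{theorem}

Proof. Let $v_k$ be the number of true nulls among $H_1,\ldots,H_k$. Fix $y$, and let $k$ be the smallest index in $\{k_0,\ldots,m\}$ with $v_k/k>y$. If there is none, then $\FDP\le y$. The index $k$ is not random, and $\FDP>y$ implies the event $A=\{\widehat F_k\in\cC\}$. Put $q=\Pr(A)$. We may assume that $q>0$.

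Define $F^\circ(p)=E\{\widehat F_k(p)\mid A\}$. By (\ref{valid}), $\Pr(P_i\le p\mid A)\le p/q$ for $i\in I_0$, and so
\[
1-F^\circ(p)\ \ge\ \frac1k\sum_{i\le k,\ i\in I_0}\Pr(P_i>p\mid A)\ \ge\ \frac{v_k}{k}\left(1-\frac pq\right).
\]
Thus $\phi_{F^\circ}(q)\ge v_k/k$.

Let $0<\eps<q$. On $A$, the restriction of $\widehat F_k$ to $T_\eps$ takes finitely many values, each of which is the restriction of a member of $\cC$. By convexity, $F^\circ$ agrees on $T_\eps$ with a member of $\cC$, so $F^\circ\in\cC^\eps$. Lemma \ref{stab} gives $\phi_{\cC}(q-\eps)\ge v_k/k-2\eps$, which exceeds $y$ for all small $\eps$. Since $\phi_{\cC}$ is non-increasing, it exceeds $y$ on all of $(0,q)$. This proves (\ref{tail}), and integration over $y$ gives the bound on the FDR. \qed

\begin{remark}\rm
The same proof applies if the user stops earlier, in any data-dependent way, at a position not before $k_0$. If the order is computed from an independent sample, the theorem holds conditionally on that sample, with no assumption on the ranking algorithm or on the dependence among the variables.
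\end{remark}

\subsection{Procedures based on an accumulation function}

Let $h:[0,1]\to[0,\infty]$ be non-decreasing and finite on $[0,1)$, with $h(0)=0$, and let $a>0$. With $\cC=\{F:\int h\,dF\le a\}$, the method rejects until the running average $k^{-1}\sum_{i\le k}h(P_i)$ first exceeds $a$. Write $\bar h(q)=q^{-1}\int_0^qh(p)\,dp$, and interpret $a/0$ as $\infty$.

\begin{theorem}\label{accum}
Consider the cumulative fixed sequence method defined by $h$ and $a$.
\begin{itemize}
\item[(i)] Under arbitrary dependence,
\begin{equation}\label{accbound}
\FDR\le\int_0^1\min\left\{1,\frac{a}{\bar h(q)}\right\}dq .
\end{equation}
\item[(ii)] For each fixed $k_0$, the supremum of the FDR converges to the right side of (\ref{accbound}) as $m\to\infty$. This remains so if $\vec P$ is required to be PRDS on $I_0$, with uniform true null $p$-values and all false null $p$-values equal to zero.
\end{itemize}
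\end{theorem}

Proof of (i). Let $x\in[0,1]$ and $q\in(0,1)$. The inequality $\phi_F(q)\ge x$ says that $F$ is stochastically at least as large as the distribution that puts mass $1-x$ at zero and spreads mass $x$ uniformly on $(0,q)$. The mean of $h$ under that distribution is $x\bar h(q)$. Hence $\cC$ contains such an $F$ if and only if $x\bar h(q)\le a$. It follows that $\phi_{\cC}(q)=\min\{1,a/\bar h(q)\}$, and Theorem \ref{control} applies.

Part (ii) is proved in the Appendix. \qed

\vspace{10pt}
\emph{Example 1: A fixed proportion of acceptances.} Take $h(p)=\ind{p>\tau}$ and $a=\gamma$, where $\tau,\gamma>0$ and $\tau+\gamma<1$. The method continues while at most a proportion $\gamma$ of the $p$-values exceed $\tau$, so it is a first-crossing version of SeqStep. The integrand in (\ref{accbound}) is $1$ for $q\le\tau/(1-\gamma)$ and $\gamma q/(q-\tau)$ for larger $q$. The sharp bound is therefore
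\[
\FDR\le\tau+\gamma+\tau\gamma\log\frac{(1-\tau)(1-\gamma)}{\tau\gamma}.
\]
For instance, $\tau=\gamma=0.023$ gives $\FDR<0.05$ for every $m$. If one prefers to accept the hypotheses with $P_i>\tau$, the bound is multiplied by at most $1/(1-\gamma)$. In that form the method has a common level and a boundary on the number of acceptances, as does the procedure of Farcomeni and Finos (2013).

\vspace{10pt}
\emph{Example 2: The running mean.} Take $h(p)=p$ and $a\le1/2$. The sharp bound is
\begin{equation}\label{meanrule}
\FDR\le2a\left(1+\log\frac1{2a}\right).
\end{equation}
The same bound holds for the first-crossing version of ForwardStop, because its accumulation function $-\log(1-p)$ is at least $p$.

\begin{remark}\rm
Accumulation tests in their usual form stop at the \emph{last} position where the running average is at most $a$. If $h(0+)<a$, their worst-case FDR under PRDS tends to one. To see this, let all hypotheses be true and divide them into $K$ consecutive blocks. Give every hypothesis in block $l$ the same $p$-value $U_l$, where the $U_l$ are independent and uniform. As the ratios of successive block lengths increase, the running average at the end of block $l$ tends to $h(U_l)$. For large $K$, some $h(U_l)$ is below $a$ with probability close to one.
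\end{remark}

\section{Optimality among All FDR Controlling Procedures}

\subsection{Positive and arbitrary dependence}

We describe the quality of an ordering by a class $\cF$ and a length $s$. Let $\cQ_s(\cF)$ be the set of joint distributions under which the $p$-values are independent, each of $P_1,\ldots,P_s$ has a distribution in $\cF$, and the later ones have any distributions. Independence is used here only to evaluate power. The procedures must still control the FDR under dependence.

All that is known about $s$ is that $s_m\le s\le m$, where from now on
\begin{equation}\label{range}
s_m\to\infty\qquad\text{and}\qquad m/s_m\to\infty\qquad\text{as } m\to\infty .
\end{equation}
For a class $\cD$ of procedures and $\delta\in(0,1]$, define
\[
\beta_m(\cD,\delta)=\sup_{\text{procedures in }\cD}\ \ \min_{s_m\le s\le m}\ \ \inf_{Q\in\cQ_s(\cF)}Q(R\ge\delta s),
\]
where the probability includes any randomization by the procedure. The following is the main result of the paper.

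\begin{theorem}\label{main}
Let $\cF$ be a non-empty convex class with $F(0)=0$ for all $F\in\cF$. Then, for every $\delta\in(0,1]$,
\[
\lim_{m\to\infty}\beta_m(\Dpos,\delta)=\lim_{m\to\infty}\beta_m(\Darb,\delta)=\min\left\{1,\frac{\alpha}{\Pi(\cF)}\right\}.
\]
The limit is attained by a cumulative fixed sequence method, which rejects all of $H_1,\ldots,H_s$ with at least this asymptotic probability. If $\Pi(\cF)<\alpha$, the method needs no randomization for large $m$.
\end{theorem}

Note that $\Pi(\cF)>0$ by (\ref{mean}). The condition $F(0)=0$ excludes $p$-values that are exactly zero, which can always be rejected without error.

The idea of the converse is as follows. True nulls can imitate signals only on an event of small probability. But if the list is cut into many blocks of rapidly increasing length, a different block can do so on each of many disjoint events. On each of these events the false nulls make the informative segment appear to end at that block. Repeating this in several stages, with more true nulls and less probability at each stage, produces the integral $\Pi(\cF)$. Such a distribution is not positively dependent as it stands. We show that adding two rare states to each stage makes it PRDS.

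To state the resulting lemma, fix $\eps\in(0,1/2)$ and positive integers $K$, $L$ and $n_1$ with $L\ge\eps^{-2}$. Put $n_0=0$ and $n_b=n_1\lceil1/\eps\rceil^{b-1}$ for $b=1,\ldots,KL$, and suppose that $n_{KL}\le m$. For $b=(l-1)L+j$ with $1\le l\le K$ and $1\le j\le L$, define the block $B_{l,j}=\{n_{b-1}+1,\ldots,n_b\}$. We call $B_{l,1}\cup\cdots\cup B_{l,L}$ \emph{stage} $l$. Let
\[
1>q_1>\cdots>q_K>q_{K+1}=0,\qquad 0<x_1\le\cdots\le x_K<1 .
\]
For each $l$, let $F_l$ be a distribution, and let $g_l,g_l^*:(0,1)\to[0,1]$ be non-decreasing functions, each with integral $x_l$. Define the distributions
\[
G_l(p)=\frac1{x_l}\int_0^{F_l(p)}g_l(w)\,dw,\qquad G_l^*(p)=\frac1{x_l}\int_0^{F_l(p)}g_l^*(w)\,dw .
\]
Finally, for $b=(l-1)L+j$, let $Q_b$ be the distribution under which the $p$-values are independent and
\begin{itemize}
\item $P_i\sim F_{l'}$ if $i\le n_b$ and $i$ lies in stage $l'$;
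\item $P_i\sim G_l$ in the rest of stage $l$, and $P_i=1$ in the later stages;
\item $P_i$ is uniform for $i>n_{KL}$.
\end{itemize}

\begin{lemma}\label{key}
Suppose that, for each $l$,
\begin{itemize}
\item[(a)] $g_l=\lambda_lg_l^*$ for some non-negative, non-decreasing function $\lambda_l$;
\item[(b)] $g_l^*(w)\ge x_l$ for $w>\eps$;
\item[(c)] $q_l\{G_l(p)+2G_l^*(p)/(\eps L)\}\le p$ for $0\le p<1$.
\end{itemize}
Then every procedure in $\Dpos$ satisfies, for every $\delta\in(0,1]$,
\[
\min_{1\le b\le KL}Q_b(R\ge\delta n_b)\le\frac{\alpha}{(1-2\eps)^K\sum_{l=1}^K(q_l-q_{l+1})x_l}+\frac{2\eps}{\delta}.
\]
\end{lemma}

The lemma is proved in the Appendix.

\vskip 8pt
Proof of Theorem \ref{main}. Since $\Darb\subseteq\Dpos$, it is enough to attain the limit in $\Darb$ and to prove the converse in $\Dpos$.

\emph{Attainment.} Put $\eps_m=s_m^{-1/5}$. With probability $\min[1,\alpha/\{\Pi(\cF)+3\eps_m\}]$, independently of the data, run the cumulative fixed sequence method with $\cC=\cF^{\eps_m}$ and $k_0=s_m$. Otherwise reject nothing. By Theorem \ref{control} and Lemma \ref{stab}, this procedure belongs to $\Darb$.

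Let $Q\in\cQ_s(\cF)$. By convexity, the mean of $\widehat F_k$ belongs to $\cF$ for each $k\le s$. We apply Hoeffding's inequality at each point of $T_{\eps_m}$. The probability that $\widehat F_k\notin\cC$ for some $k\in[s_m,s]$ is then at most
\[
\rho_m=(1+\eps_m^{-2})\sum_{k\ge s_m}\exp(-2k\eps_m^4),
\]
which tends to zero and does not depend on $\cF$, $s$ or $Q$. Hence
\begin{equation}\label{attain}
Q(H_1,\ldots,H_s\text{ are all rejected})\ge(1-\rho_m)\min\left\{1,\frac{\alpha}{\Pi(\cF)+3\eps_m}\right\}.
\end{equation}

\emph{Converse.} Fix an integer $N$ so large that $\phi_{\cF}(1/N)>0$. Let $K$ be the largest $j\le N$ with $\phi_{\cF}(j/N)>0$, and fix $\eps\in(0,1/2)$. For $l=1,\ldots,K$, put
\[
u_l=\frac{K+1-l}{N},\qquad q_l=(1-\eps)u_l,\qquad x_l=(1-\eps)\phi_{\cF}(u_l).
\]
Choose $F_l\in\cF$ with $\phi_{F_l}(u_l)\ge x_l$, and let
\[
g_l(w)=\ind{w>1-x_l},\qquad g_l^*(w)=\frac{x_l}{1-\eps}\ind{w>\eps}.
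\]
Since $1-x_l\ge\eps$, condition (a) holds with $\lambda_l=(1-\eps)g_l/x_l$. Condition (b) is clear.

For (c), the choice of $F_l$ gives $1-F_l(p)\ge x_l(1-p/u_l)$ for all $p$, so that
\[
G_l(p)=\frac{\max\{F_l(p)-1+x_l,\,0\}}{x_l}\le\frac p{u_l}.
\]
Each $F_l$ is right-continuous with $F_l(0)=0$, so there is $p_0\in(0,1)$ with $F_l(p_0)\le\eps$ for all $l$. Then $G_l^*$ vanishes on $[0,p_0]$, and hence $G_l^*(p)\le p/p_0$. Thus (c) holds with $L=\lceil2/(\eps^2p_0)\rceil$.

None of these choices depends on $m$. Take $n_1=s_m$. By (\ref{range}), $n_{KL}\le m$ for large $m$. Since $Q_b\in\cQ_{n_b}(\cF)$, Lemma \ref{key} gives
\[
\limsup_{m\to\infty}\beta_m(\Dpos,\delta)\le\frac{\alpha}{(1-2\eps)^K(1-\eps)^2N^{-1}\sum_{j=1}^N\phi_{\cF}(j/N)}+\frac{2\eps}\delta .
\]
Let $\eps\to0$ and then $N\to\infty$. The Riemann sums converge to $\Pi(\cF)$, and the result follows. \qed

\begin{remark}\rm
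The limit does not depend on $\delta$. So in this minimax sense, nothing is gained by picking out the small $p$-values in the segment, by looking ahead in the list, or by assuming PRDS. If any procedure in $\Dpos$ can guarantee a positive fraction of $s$ rejections with probability tending to one, then a fixed sequence method in $\Darb$ can guarantee the whole segment.
\end{remark}

\begin{remark}\rm
The arbitrary-dependence procedures of Lynch et al. (2017, Theorems 3.1 and 4.1) do not attain the limit. Let $\alpha<1/2$ and $s\le m/2$, and let $P_1,\ldots,P_s$ be a sample from $F$ with $F(0)=0$ and $F(2\alpha)<1$. If $k$ acceptances are allowed, the first $s$ critical constants are at most $2\alpha/k$. The expected number of rejections among $H_1,\ldots,H_s$ is then at most
\[
\min\left\{sF(2\alpha/k),\ \frac{kF(2\alpha)}{1-F(2\alpha)}\right\},
\]
which is $o(s)$ however $k$ is chosen.
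\end{remark}

\begin{remark}\rm
The theorem also gives the cost of not knowing the distribution of the $p$-values. By (\ref{mean}), every $F$ with $\Pi(F)<a$ has mean below $a$. Under any such $F$, the running mean rule of Example 2 with $k_0=s_m$ rejects the whole segment with probability tending to one. Its level (\ref{meanrule}) exceeds $a$ by a factor of order $\log(1/a)$, which does not involve $m$. This level cannot be lowered if the whole class $\cF=\{F:F(0)=0,\ E_F(P)<a\}$ is to be covered. Indeed, moving the atom in the proof of Theorem \ref{accum}(i) slightly to the right of zero shows that $\Pi(\cF)$ equals the right side of (\ref{meanrule}).
\end{remark}

\subsection{Negative dependence and known length}

The barrier in Theorem \ref{main} needs both positive dependence and an unknown length. To show this we use a form of Selective SeqStep. Given $\tau,r\in(0,1)$ and $k_0$, let $\tilde k$ be the largest $k\in[k_0,m]$ with $\widehat F_k(\tau)\ge r$. The \emph{selective method} rejects the $H_i$ with $i\le\tilde k$ and $P_i\le\tau$, and rejects nothing if there is no such $k$. Part (i) of the next lemma is essentially Theorem 5 of Li and Cand\`es (2021).

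\begin{lemma}\label{select}
The selective method has the following properties.
\begin{itemize}
\item[(i)] Under arbitrary dependence, $\FDR\le(\tau/r)\{1+\log(m/k_0)\}$.
\item[(ii)] Under negative dependence, $\FDR\le(\tau+\eps)/r+\sum_{k\ge k_0}e^{-2k\eps^2}$ for all $\eps>0$.
\end{itemize}
\end{lemma}

Proof. If $H_i$ is rejected, then $R\ge r\tilde k\ge r\max(i,k_0)$. Hence $\FDR\le\sum_{i\le m}\tau/\{r\max(i,k_0)\}$, which gives (i).

For (ii), let $V_k$ count the $i\in I_0$ with $i\le k$ and $P_i\le\tau$. For $t>0$, write $e^{tV_k}$ as the product of the factors $1+(e^t-1)\ind{P_i\le\tau}$ over $i\in I_0$, $i\le k$. Expanding the product and using (\ref{neg}) gives $E(e^{tV_k})\le\{1+(e^t-1)\tau\}^k$. The usual Chernoff argument then yields $\Pr\{V_k>(\tau+\eps)k\}\le e^{-2k\eps^2}$. Outside the union of these events over $k\ge k_0$, we have $\FDP\le(\tau+\eps)/r$. \qed

\begin{remark}\label{nobarrier}\rm
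Suppose that $\tau/\alpha<r<\inf_{F\in\cF}F(\tau)$ for some $\tau$ and $r$. By part (ii), the selective method with $k_0=s_m$ controls the FDR under negative dependence for large $m$. It makes at least $rs$ rejections whenever $\widehat F_s(\tau)\ge r$, an event whose probability tends to one uniformly over $s\ge s_m$ and $\cQ_s(\cF)$. If $s$ is known, part (i) gives the same conclusion under arbitrary dependence, on applying the method to the first $s$ hypotheses with $k_0=s$. Neither conclusion requires $\Pi(\cF)\le\alpha$.
\end{remark}

\section{Testing Ordered Normal Means}

Theorem \ref{main} keeps the signal strength fixed and allows any distributions beyond position $s$. We now consider a standard model in which all the later $p$-values are uniform, and ask how strong the signal must be to overcome the barrier.

Fix $\pi_0\in(0,1)$ and put $\pi_1=1-\pi_0$. Each of $H_1,\ldots,H_s$ is true with probability $\pi_0$, independently, and all later hypotheses are true. The statistics $Z_i$ are independent, with distribution $N(0,1)$ if $H_i$ is true and $N(\mu,1)$ otherwise, where $\mu=\mu_m>0$. The $p$-values are $P_i=1-\Phi(Z_i)$. Thus the first $s$ of them are a sample from the distribution $F_\mu$ with density
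\[
f_\mu(p)=\pi_0+\pi_1\exp\{\mu\Phi^{-1}(1-p)-\mu^2/2\}.
\]
The power of a procedure is the expected number of rejected false nulls divided by $\pi_1s$. Let $\Pow_m(\cD)$ be the supremum, over procedures in $\cD$, of the minimum power over $s_m\le s\le m$. Put
\[
\mu_m^*=\sqrt{2\log\log(m/s_m)}.
\]

\begin{theorem}\label{normal}
Let $\cD$ be either $\Darb$ or $\Dpos$.
\begin{itemize}
\item[(i)] If $\pi_0<\alpha$, there is a constant $\mu_0$, depending only on $\pi_0$ and $\alpha$, such that $\Pow_m(\cD)\to1$ whenever $\mu_m\ge\mu_0$.
\item[(ii)] If $\pi_0>\alpha$ and $\mu_m-\mu_m^*\to-\infty$, then $\limsup\Pow_m(\cD)\le\alpha/\pi_0$. If in addition $\mu_m\to\infty$, then $\Pow_m(\cD)\to\alpha/\pi_0$.
\item[(iii)] If $\mu_m-\mu_m^*\to\infty$, then $\Pow_m(\cD)\to1$.
\end{itemize}
\end{theorem}

Proof. We have $1-F_\mu(p)\ge\pi_0(1-p)$, and for each $p>0$ the difference tends to zero as $\mu\to\infty$. Hence $\phi_{F_\mu}(q)\to\pi_0$ for each $q$, and $\Pi(F_\mu)\to\pi_0$. Applying (\ref{attain}) with $\cF=\{F_{\mu_m}\}$ proves (i), as well as the lower bound in the second assertion of (ii).

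For the upper bound in (ii), fix $\eps\in(0,1/2)$. We apply Lemma \ref{key} with $K=1$, $n_1=s_m$, $F_1=F_\mu$, $x_1=\pi_0$, $q_1=1-\eps$ and
\[
L=\left\lfloor\frac{\log(m/s_m)}{\log\lceil1/\eps\rceil}\right\rfloor .
\]
Put $C=\eps^2L/2$, which exceeds one for large $m$, and let
\[
g_1(w)=\frac{\pi_0}{f_\mu(F_\mu^{-1}(w))},\qquad g_1^*=\min(c,Cg_1).
\]
The function $g_1$ is increasing, takes values in $[0,1]$ and has integral $\pi_0$, and $G_1(p)=p$. The integral of $g_1^*$ is continuous in $c$. It is at most $\pi_0$ for $c=\pi_0$ and at least $\pi_0$ for $c=1$, so we can choose $c\in[\pi_0,1]$ to make it equal to $\pi_0$.

Condition (a) holds with $\lambda_1=\max(g_1/c,1/C)$. Since $G_1^*(p)\le Cp$, the left side of (c) is at most $(1-\eps)(1+\eps)p\le p$. For (b), note that $g_1^*(w)<\pi_0$ only if $f_\mu(F_\mu^{-1}(w))>C$. Moreover, $f_\mu(p)>C$ implies
\[
\Phi^{-1}(1-p)>\frac\mu2+\frac{\log C}{\mu}\ge\sqrt{2\log C}.
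\]
So the set $\{g_1^*<\pi_0\}$ has measure at most $1-\Phi(\sqrt{2\log C}-\mu_m)$. This tends to zero, because $\sqrt{2\log C}-\mu_m^*\to0$. As $g_1^*$ is non-decreasing, (b) holds for large $m$.

Since $G_1$ is uniform, $Q_b$ is exactly the distribution of $\vec P$ in the present model with $s=n_b$. The number of false nulls has mean $\pi_1s$ and variance at most $\pi_1s$. The power at $s=n_b$ is therefore at most $\delta/\pi_1+Q_b(R\ge\delta s)+(\pi_1s)^{-1/2}$, and the lemma gives
\[
\limsup_{m\to\infty}\Pow_m(\Dpos)\le\frac\delta{\pi_1}+\frac{\alpha}{(1-2\eps)(1-\eps)\pi_0}+\frac{2\eps}\delta .
\]
Letting $\eps\to0$ and then $\delta\to0$ completes the proof of (ii).

For (iii), use the selective method with $k_0=s_m$, $r=\pi_1/2$ and $\tau=\alpha r/\{1+\log(m/s_m)\}$. It belongs to $\Darb$ by Lemma \ref{select}(i). Since $\Phi^{-1}(1-\tau)\le\sqrt{2\log(1/\tau)}=\mu_m^*+o(1)$, a false null has $P_i\le\tau$ with probability tending to one. Hence $\widehat F_s(\tau)\ge r$ with probability tending to one, uniformly in $s\ge s_m$. On that event every false null with $P_i\le\tau$ is rejected. \qed

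\begin{remark}\rm
The constant in (i) can be moderate. By (\ref{mean}),
\[
\Pi(F_\mu)\le\tfrac32\pi_0+4\Phi(-\mu/\sqrt2).
\]
For $\alpha=0.1$ and $\pi_0=0.02$, the value $\mu=3$ is therefore enough. On the other hand, $F_\mu(\tau)/\tau\to\infty$ as $\tau\to0$, so Remark \ref{nobarrier} applies for every fixed $\mu>0$ and every $\pi_0$. If control is required only under negative dependence, the selective method with $r=\pi_1/2$ and a fixed $\tau<\alpha r$ has asymptotic power close to one once $\mu$ is a large constant. Part (ii) shows that when $\pi_0>\alpha$, no modification of this or any other method can retain such power and be valid under PRDS.
\end{remark}

\section{Concluding Remarks}

One number, $\Pi(\cF)$, decides whether an ordering with an informative segment of unknown length can be exploited under dependence at a fixed signal strength. It bounds the FDR of a simple fixed sequence method, and it limits the power of every procedure that is valid under PRDS. In practical terms, the top of the list must be nearly free of true nulls. When it is, dependence costs nothing that grows with the number of hypotheses.

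The error bounds of Section 3 hold for every $m$, but the optimality results are asymptotic. As Theorem \ref{normal} shows, the barrier sets in slowly, and methods with a logarithmic correction may well be competitive for lists of moderate length. We have not compared them numerically. The converse also uses the full strength of the requirement that the FDR be controlled for all PRDS distributions, so it does not rule out better procedures for a parametric family of dependence structures.

Two questions remain open. One is the optimal power when the proportion of signals is known to decay along a given profile, so that the shape of the profile carries information about the length. The other is the analogue of $\Pi$ for trees, where the position at which the proportion of true nulls first exceeds a given value is no longer unique.

\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{stab}}

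Let $F\in\cF$ and suppose that $F'\ge F-\eps^2$ on $T_\eps$. Put $q'=q+\eps$. For $0\le p<q$, let $p'$ be the smallest multiple of $\eps^2$ that is at least $p$. Since $q'-p>\eps$ and $p'-p<\eps^2$, we have $q'-p'\ge(1-\eps)(q'-p)>0$. Also $1-p/q'\ge\max(1-p/q,\eps)$. Therefore
\[
(1-\eps)\phi_{F'}(q')\le(1-\eps)\frac{1-F'(p')}{1-p'/q'}\le\frac{1-F(p)+\eps^2}{1-p/q'}\le\frac{1-F(p)}{1-p/q}+\eps .
\]
Taking the infimum over $p$ and using $\phi_{F'}\le1$ gives $\phi_{F'}(q')\le\phi_F(q)+2\eps$, which proves the first assertion. The second follows by integration, with $\phi_{\cF^\eps}$ bounded by one on $(0,\eps]$. \qed

\subsection*{A.2\quad Proof of Theorem \ref{accum}(ii)}

Fix $K\ge1$ and $\eps\in(0,1)$. Put $q_l=1-l/(K+1)$ for $l=1,\ldots,K+1$, and $x_l=(1-\eps)\phi_{\cC}(q_l)$ for $l\le K$. Then $x_1\le\cdots\le x_K$ and $x_l\bar h(q_l)\le(1-\eps)a$. Choose $n_0\ge k_0$ so large that
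\begin{equation}\label{burn}
\sum_{k>n_0}\exp\left[-\frac{2k\eps^2a^2}{\{1+h(q_1)\}^2}\right]\le\eps .
\end{equation}
For all large $m$ there are integers $n_1<\cdots<n_K=m$ with $n_l\ge(n_{l-1}+K)/\eps$. Let $H_1,\ldots,H_{n_0}$ be false. In block $l$, which is $\{n_{l-1}+1,\ldots,n_l\}$, place the true nulls so that exactly $\lfloor ix_l\rfloor$ of the first $i$ hypotheses of the block are true, for each $i$. For every $k\ge n_l$ we then have
\begin{equation}\label{prop}
\frac{v_k}{k}\ge\frac{x_l(k-n_{l-1})-K}{k}\ge x_l-\eps .
\end{equation}

Set all false null $p$-values to zero, and let $U$ be uniform on $(0,1)$. Given $U$, let the true null $p$-values be independent. In block $l$ they are uniform on $(0,q_l)$ if $U\le q_l$, and uniform on $(q_l,1)$ otherwise. Each of them is marginally uniform. The conditional distribution of every $p$-value is stochastically non-decreasing in $U$. Observing a true null $p$-value in block $l$ reveals only whether $U\le q_l$, with the small values corresponding to $U\le q_l$. Hence $\vec P$ is PRDS on $I_0$.

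Given $q_{l+1}<U\le q_l$, the variables $h(P_i)$ with $i\le n_l$ are independent and lie in $[0,h(q_1)]$. Their running averages have means at most $(1-\eps)a$, and vanish up to position $n_0$. By Hoeffding's inequality and (\ref{burn}), the method rejects at least $n_l$ hypotheses with conditional probability at least $1-\eps$. Together with (\ref{prop}), this gives
\[
\FDR\ge\frac{1-\eps}{K+1}\sum_{l=1}^K(x_l-\eps).
\]
As $\eps\to0$ and then $K\to\infty$, the right side tends to $\Pi(\cC)$. \qed

\subsection*{A.3\quad Proof of Lemma \ref{key}}

We choose the set of true nulls at random. For each of its values we construct a PRDS distribution satisfying (\ref{valid}), and we then bound the average FDR from below.

\vskip 5pt
\emph{Step 1: Construction.} Let $U$, $J_1,\ldots,J_K$ and $\theta_1,\ldots,\theta_m$ be independent, with the following distributions.
\begin{itemize}
\item $U$ is uniform on $(0,1)$.
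\item $J_l$ takes the value ``high'' with probability $\eps$ and the value ``low'' with probability $1/(\eps L)\le\eps$. It takes each of the values $1,\ldots,L$ with a common probability $\eta$, so that $1-2\eps\le L\eta\le1$.
\item $\theta_i$ is Bernoulli with mean $x_l$ for $i$ in stage $l$, and $\theta_i=1$ for $i>n_{KL}$.
\end{itemize}
The hypothesis $H_i$ is true if $\theta_i=1$. Write $J=(J_1,\ldots,J_K)$ and $\theta=(\theta_1,\ldots,\theta_m)$.

Given $(U,J,\theta)$, we generate independent variables $W_1,\ldots,W_m$. For $i>n_{KL}$, let $P_i=W_i$ be uniform. Now let $i\in B_{l,j}$. If $U>q_l$, put $P_i=W_i=1$. If $U\le q_l$, draw $W_i\in(0,1)$ from the density in the table below, and put $P_i=F_l^{-1}(W_i)$, where $F_l^{-1}(w)=\inf\{p:F_l(p)\ge w\}$.

\begin{center}
\begin{tabular}{clcc}
\toprule
Row & Case & $H_i$ true & $H_i$ false\\
\midrule
1 & $J_l=\text{low}$ & $g_l^*/x_l$ & $(1-g_l)/(1-x_l)$\\
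2 & $J_l=j$ & $g_l^*/x_l$ & $(1-g_l^*)/(1-x_l)$\\
3 & $J_l=\text{high}$, or $1\le J_l<j$ and $U>q_{l+1}$ & $g_l/x_l$ & $g_l/x_l$\\
4 & all other cases & $g_l/x_l$ & $(1-g_l)/(1-x_l)$\\
\bottomrule
\end{tabular}
\end{center}

In all cases, $P_i$ is a fixed non-decreasing function of $W_i$.

\vskip 5pt
\emph{Step 2: Stochastic comparisons.} Write $\preceq$ for the usual stochastic order. Condition (a) is a likelihood ratio ordering, so $g_l^*/x_l\preceq g_l/x_l$. Equivalently, $\int_0^wg_l\le\int_0^wg_l^*$ for all $w$. This inequality and the monotonicity of $g_l^*$ and $g_l$ give
\[
\frac{1-g_l}{1-x_l}\ \preceq\ \frac{1-g_l^*}{1-x_l}\ \preceq\ \text{uniform}\ \preceq\ \frac{g_l}{x_l}.
\]
The table now shows two facts, for each fixed $\theta$.
\begin{itemize}
\item[(M1)] For fixed $U$, the distribution of every $W_i$ in stage $l$ is stochastically smallest when $J_l$ is low and largest when $J_l$ is high. The other stages do not depend on $J_l$.
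\item[(M2)] For fixed $J$, the distribution of every $W_i$ is stochastically non-decreasing in $U$.
\end{itemize}
By conditional independence, these comparisons also hold for the joint distributions.

\vskip 5pt
\emph{Step 3: The true null $p$-values are valid.} In Steps 3 and 4 we fix $\theta$. The $p$-values with $i>n_{KL}$ are uniform and independent of all the others, so they need no further attention. Let $H_i$ be true, with $i\in B_{l,j}$, and consider the partition
\[
E_1=\{U\le q_l,\ J_l\in\{\text{low},j\}\},\quad E_2=\{U\le q_l,\ J_l\notin\{\text{low},j\}\},\quad E_3=\{U>q_l\}.
\]
Given $(U,J)$, the variable $W_i$ has density $g_l^*/x_l$ on $E_1$, has density $g_l/x_l$ on $E_2$, and equals one on $E_3$. Hence $P_i$ has distribution $G_l^*$ on $E_1$ and $G_l$ on $E_2$. Since $\Pr(E_1)=q_l\{\eta+1/(\eps L)\}\le2q_l/(\eps L)$ and $\Pr(E_2)\le q_l$, condition (c) gives (\ref{valid}).

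\vskip 5pt
\emph{Step 4: The PRDS property.} Keep $i$ as in Step 3. For $e=1,2,3$, let $\nu_e$ be the conditional distribution of $(W_{i'})_{i'\ne i}$ given $E_e$. We claim that
\begin{equation}\label{chain}
\nu_1\preceq\nu_2\preceq\nu_3 .
\end{equation}

Given $E_1$, the variable $J_l$ is low except with probability $\eta/\{\eta+1/(\eps L)\}\le\eps$. Given $E_2$, it is high with probability at least $\eps$. The two conditional distributions of $J_l$ can therefore be coupled so that, with probability one, either the first copy is low or the second is high. The variables $U$ and $(J_{l'})_{l'\ne l}$ have the same joint distribution given $E_1$ as given $E_2$, and in both cases they are independent of $J_l$. We take them to be equal in the two copies. Then (M1) gives $\nu_1\preceq\nu_2$.

To compare $E_2$ with $E_3$, again take $(J_{l'})_{l'\ne l}$ to be equal in the two copies. The value of $U$ is larger on $E_3$ than on $E_2$, so (M2) applies to every stage other than $l$. On $E_3$, all the variables in stage $l$ take their largest possible value. Hence $\nu_2\preceq\nu_3$.

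Let $D$ be an increasing set, and let $D_w$ be its section at $W_i=w$. The conditional distribution of $W_i$ given $(U,J)$ is constant on each $E_e$. So $W_i$ is independent of the other coordinates given $E_e$, and
\begin{equation}\label{mix}
\Pr(\vec W\in D\mid W_i=w)=\sum_{e=1}^3\Pr(E_e\mid W_i=w)\,\nu_e(D_w).
\end{equation}
For $w<1$, only $E_1$ and $E_2$ carry weight. The ratio of the weight of $E_2$ to that of $E_1$ is $\lambda_l(w)\Pr(E_2)/\Pr(E_1)$, which is non-decreasing in $w$. For $w=1$, all the weight is on $E_3$. Each $D_w$ is an increasing set, and $D_w$ grows with $w$. By (\ref{chain}), the expression (\ref{mix}) is thus non-decreasing in $w$.

An increasing event for $\vec P$ is also an increasing event for $\vec W$. Conditioning on $P_i=p$ averages (\ref{mix}) over an interval of values of $w$, and these intervals are ordered in the same way as $p$. Hence $\vec P$ is PRDS on $I_0$.

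\vskip 5pt
\emph{Step 5: The average FDR.} By Steps 3 and 4, a procedure in $\Dpos$ has $E(\FDP\mid\theta)\le\alpha$ for every $\theta$. So $E(\FDP)\le\alpha$ when $\theta$ is random. For $b=(l-1)L+j$, let
\[
A_b=\{q_{l+1}<U\le q_l,\ \ J_1,\ldots,J_{l-1}\in\{1,\ldots,L\},\ \ J_l=j\}.
\]
These events are disjoint. For each $l$, their probabilities summed over $j$ are at least $(q_l-q_{l+1})(1-2\eps)^K$.

Condition on a value of $(U,J)$ in $A_b$. The pairs $(\theta_i,W_i)$ are then independent, and we have the following.
\begin{itemize}
\item Every $i\le n_b$ falls in row 2 or row 4 of the table. In both rows, averaging over $\theta_i$ makes $W_i$ uniform.
\item Every $i\in B_{l,j}$ falls in row 2, where $\Pr(\theta_i=1\mid W_i)=g_l^*(W_i)$.
\item The rest of stage $l$ falls in row 3, and $W_i=1$ in the later stages. Thus for every $i>n_b$, the label $\theta_i$ is independent of $W_i$ and has mean at least $x_l$.
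\end{itemize}
In particular, the conditional distribution of $\vec P$ is $Q_b$. Let $Y$ be the number of indices with $\Pr(\theta_i=1\mid\vec W,U,J)<x_l$. By (b), $Y$ is at most $n_{b-1}$ plus the number of $i\in B_{l,j}$ with $W_i\le\eps$. Hence $E(Y\mid A_b)\le2\eps n_b$.

The rejected set is determined by $\vec W$ and the independent randomization of the procedure. Given these and $(U,J)$, the expected number of rejected true nulls is at least $x_l(R-Y)$. Therefore
\[
E(\FDP\mid A_b)\ \ge\ x_l\,E\left\{\left(1-\frac{Y}{\delta n_b}\right)\ind{R\ge\delta n_b}\ \Big|\ A_b\right\}\ \ge\ x_l\left\{Q_b(R\ge\delta n_b)-\frac{2\eps}\delta\right\}.
\]
Put $\Delta=\min_bQ_b(R\ge\delta n_b)-2\eps/\delta$. If $\Delta\le0$, there is nothing to prove. Otherwise, summing over $b$ gives
\[
\alpha\ \ge\ \sum_b\Pr(A_b)\,E(\FDP\mid A_b)\ \ge\ \Delta\,(1-2\eps)^K\sum_{l=1}^K(q_l-q_{l+1})x_l,
\]
which is the required inequality. \qed

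\begin{thebibliography}{99}

\bibitem{BC} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

\bibitem{BHe} Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64, 1215--1222.

\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} 57, 289--300.

\bibitem{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem{FF} Farcomeni, A. and Finos, L. (2013). FDR control with pseudo-gatekeeping based on a possibly data driven order of the hypotheses. \emph{Biometrics} 69, 606--613.

\bibitem{GW} Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.

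\bibitem{GGLS} Grandhi, A., Guo, W., Loh, J. M. and Sarkar, S. (2026). False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

\bibitem{GS} G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. \emph{J. Roy. Statist. Soc. Ser. B} 78, 423--444.

\bibitem{LR} Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33, 1138--1154.

\bibitem{LF} Lei, L. and Fithian, W. (2016). Power of ordered hypothesis testing. \emph{Proceedings of the 33rd International Conference on Machine Learning}. arXiv:1606.01969.

\bibitem{LB} Li, A. and Barber, R. F. (2017). Accumulation tests for FDR control in ordered hypothesis testing. \emph{J. Amer. Statist. Assoc.} 112, 837--849.

\bibitem{LC} Li, S. and Cand\`es, E. J. (2021). Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422.

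\bibitem{LGSF} Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. \emph{Electron. J. Stat.} 11, 4649--4673. arXiv:1611.03146.

\bibitem{MHL} Maurer, W., Hothorn, L. and Lehmacher, W. (1995). Multiple comparisons in drug clinical trials and preclinical assays: a-priori ordered hypotheses. In \emph{Biometrie in der chemisch-pharmazeutischen Industrie} 6, 3--18. Fischer, Stuttgart.

\bibitem{Rug} R\"uger, B. (1978). Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \emph{Metrika} 25, 171--178.

\bibitem{Rus} R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Adv. Appl. Probab.} 14, 623--632.

\bibitem{Z} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\end{thebibliography}

\end{document}
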